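# Minimum and Worst-Case Performance Ratios of Rollout Algorithms for Stochastic Packing with Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract** We analyze rollout algorithms with $k$ steps of lookahead for stochastic packing problems. Items have deterministic profits and independent random weights, an insertion may be cancelled, the capacity is exact, and the items tried must form an independent set of a given independence system. The base policy is built from any $\rho$-approximation algorithm for the associated deterministic problem. We prove that the rollout algorithm attains a fraction $\rho-O(1/\sqrt k)$ of the optimal adaptive profit for matroids and $\rho-O(q/\log k)$ for $q$-extendible systems, whatever the size of the instance. For matroids one can take $\rho=1$, and the worst-case performance ratio is then $1-\Theta(1/\sqrt k)$. Polynomial time approximation schemes follow for matroids and for intersections of two matroids. For arbitrary independence systems, a depth logarithmic in the input size suffices for any fixed accuracy. For base policies that execute a fixed list, this order of depth is necessary, and without cancellation no fixed depth guarantees more than $4/5$.

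**Keywords** Rollout algorithms · Stochastic knapsack · Matroids · Minimum performance ratio · Worst-case performance ratio

## 1 Introduction

A rollout algorithm examines the next few decisions exhaustively and lets a heuristic, the base policy, evaluate what remains [1]. Many of its applications are stochastic, such as scheduling [2] and routing with random demands [3].

Little is known about how much the base policy is improved. Bertazzi [4] proved that, for the deterministic 0-1 knapsack problem, rollout raises the worst-case performance ratios of greedy base policies from $0$ to $1/2$ and from $1/2$ to $2/3$. He proposed this analysis as a model for harder problems. An average-case counterpart is given in [5]. Bounds for general dynamic programs are expressed through curvature parameters [6] or through the error of the value approximation [7].

Two questions arise in the stochastic case. First, a base policy is often obtained by solving a deterministic problem in which random data are replaced by expectations. Does rollout carry the guarantee of the deterministic algorithm over to the stochastic problem, where the benchmark is the best adaptive policy? Second, how deep must the lookahead be?

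We answer both questions for the stochastic knapsack problem with cancellation under a combinatorial side constraint. Profits are deterministic, weights are independent, and the side constraint applies to all items tried. If the deterministic algorithm has ratio $\rho$, then $k$ steps of lookahead give the following guarantees, where $N$ is the total support size of the weights.

| Side constraint | Guaranteed ratio | Theorem |
|---|---|---|
| Any independence system | $\rho-O(\sqrt{\log N/k})$ | 4.1 |
| $q$-extendible system | $\rho-O(q/\log k)$ | 4.2 |
| Matroid | $\rho-O(1/\sqrt k)$ | 4.3 |

For matroids, a greedy base policy with worst-case ratio $0$ is improved to $1-\Theta(1/\sqrt k)$. Three families of instances mark the limits of these results for every base policy that executes a fixed list. The order $1/\sqrt k$ cannot be improved, logarithmic depth cannot be avoided in general, and cancellation cannot be dispensed with.

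The closest earlier work concerns approximation algorithms for the stochastic knapsack problem [8–12]; see [13] for a recent account. With cancellation and no side constraint, Li and Yuan [11] obtain the ratio $1/2-\varepsilon$, or $1-\varepsilon$ if the capacity is enlarged by a factor $1+\varepsilon$. Our bounds give $1-\varepsilon$ in polynomial time at the exact capacity, even under the intersection of two matroids, which includes bipartite matching constraints. This extends the deterministic approximation scheme for budgeted matroid intersection [14] to random weights.

Several ingredients have known origins. Enumerating the most profitable decisions goes back to Sahni [15], and the separation of large and small random items to [8]. The charges of Lemma 2.1 are inspired by Weber's proof of the Gittins index theorem [16]. A union bound over scales and a search-tree instance appear for stochastic orienteering in [17] and [18], respectively. Section 5 uses the device, found in the instances of [4], of an item that attracts the first iteration and blocks the later ones. The main difficulty here is that an optimal policy may use the outcomes of many small items to choose its large ones. We show that these outcomes can be replaced by simulated ones at a small cost.

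Section 2 describes the problem and the base policy, and Sect. 3 the rollout algorithm. Section 4 proves the minimum performance ratios, and Sect. 5 gives the worst-case instances.

## 2 The Stochastic Packing Problem

We are given a set $U$ of $n$ items, a capacity $b>0$ and an independence system $\mathcal I$, that is, a nonempty family of subsets of $U$ closed under taking subsets. Item $i$ has a profit $p_i>0$ and a random weight $X_i\ge0$. The weights are independent and have explicitly given finite supports.

An *action* $a=(i,t)$ consists of an item $i$ and a cutoff $t$ in the support of $X_i$. It inserts $i$ and cancels the insertion if $t$ units of capacity are not enough. It therefore uses $W_a=\min\{X_i,t\}$ units. Let $N$ be the number of actions.

A *state* $(B,c)$ records the set $B$ of items tried and the residual capacity $c$. The initial state is $(\emptyset,b)$. Action $a=(i,t)$ is available if $i\notin B$ and $B\cup\{i\}\in\mathcal I$. If $W_a\le c$, the state becomes $(B\cup\{i\},c-W_a)$, and $p_i$ is collected if $X_i\le t$. If $W_a>c$, the knapsack overflows and the process ends, keeping the profit collected earlier. A policy may also stop at any time.

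Let $z^*>0$ be the optimal expected profit over all adaptive policies. The *performance ratio* of a policy is its expected profit divided by $z^*$. Its *worst-case performance ratio* on a class of instances is the infimum of this quantity.

Put
$$r_a=p_i\Pr(X_i\le t),\qquad w_a=EW_a,$$
and write $r(A)$ and $w(A)$ for the sums over a set $A$ of actions. We use three elementary facts.

- The expected profit of $a$ is $r_a$ if $t\le c$. Otherwise it is $p_i\Pr(X_i\le c)$. In both cases it is at least $r_a\Pr(W_a\le c)$.
- Some optimal deterministic policy always has $t\le c$. Indeed, a larger cutoff can be lowered to the largest support point not above $c$, or replaced by stopping if there is none.
- No policy earns more than $z^*$ in expectation from any state, since it can be imitated from the initial state.

An action is *$h$-small* if $r_a\le h$. A *shortening* of $(i,t)$ is an action $(i,t')$ with $t'\le t$. A set of actions is *compatible* with $B$ if its items are distinct, lie outside $B$, and form an independent set together with $B$. A *list* is a compatible set of actions executed in a fixed order, until it is exhausted or an overflow occurs.

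### 2.1 The Greedy Lists

For $a=(i,t)$, let $f_a$ be the least concave function on $[0,w_a]$ lying above the origin and the points $(w_{a'},r_{a'})$ of all shortenings $a'$ of $a$. It is piecewise linear with positive slopes, and $f_a(w_a)=r_a$. For $0\le s<t$, let $\gamma_a(s)$ be its right derivative at $E\min\{X_i,s\}$. For a price $\lambda\ge0$, define the surplus and the random charge
$$\varphi_a(\lambda)=\max_{0\le w\le w_a}\{f_a(w)-\lambda w\},\qquad Z_a(\lambda)=\int_0^{W_a}\min\{\gamma_a(s),\lambda\}\,ds .$$
The maximum is attained at a shortening of $a$ or at the origin. Write $\varphi_A=\sum_{a\in A}\varphi_a$.

**Lemma 2.1** *We have $Z_a(\lambda)\le\lambda W_a$ and $EZ_a(\lambda)=r_a-\varphi_a(\lambda)$. For $\lambda\le\lambda'$, the variable $Z=Z_a(\lambda')-Z_a(\lambda)$ satisfies $Z\ge0$ and $EZ^2\le2r_aEZ$.*

*Proof* The first claim is immediate. The change of variable $w=E\min\{X_i,s\}$, for which $dw=\Pr(X_i>s)\,ds$, gives
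$$EZ_a(\lambda)=\int_0^{w_a}\min\{f_a'(w),\lambda\}\,dw=r_a-\varphi_a(\lambda).$$
Next, $Z=\int_0^{W_a}g(s)\,ds$ with $0\le g\le\gamma_a$. Since $f_a(E\min\{X_i,s\})\ge p_i\Pr(X_i\le s)\ge r_a\Pr(X_i\le s)$, we have
$$\int_s^tg(u)\Pr(X_i>u)\,du\le r_a-f_a(E\min\{X_i,s\})\le r_a\Pr(X_i>s).$$
Therefore
$$EZ^2=2\int_0^tg(s)\int_s^tg(u)\Pr(X_i>u)\,du\,ds\le2r_aEZ.\qquad\square$$

Given a compatible set $A$, sort the linear pieces of the functions $f_a$, $a\in A$, by slope, $\lambda_1\ge\dots\ge\lambda_\ell$. For $0\le m\le\ell$, the first $m$ pieces lead to one vertex of each $f_a$. Replace $a$ by the corresponding shortening, or drop it if the vertex is the origin. Order the resulting actions by non-increasing ratio $r/w$, with those of weight zero first. We call these lists $A_0,\dots,A_\ell$ the *greedy lists* of $A$. We compare them with
$$\Phi(A,c)=\min_{\lambda\ge0}\{\lambda c+\varphi_A(\lambda)\}.$$
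Note that $\Phi(A,c)\ge r(A)$ if $w(A)\le c$. Likewise, $\Phi(A,c)\ge r(A_m)$ if $w(A_m)\le c$.

**Lemma 2.2** *Let all actions of $A$ be $h$-small, and let $\Phi=\Phi(A,c)$.*

*(i) Some greedy list has $w(A_m)\le c$ and $r(A_m)\ge\Phi-h$.*

*(ii) Some greedy list, executed with capacity $c$, has expected profit at least $\Phi-\sqrt{2h\Phi}-2h$.*

*Proof* Assume $\Phi>0$. Given $d\ge0$, let $m$ be the largest index with $w(A_m)+d/\lambda_m\le c$, or $m=0$ if there is none. If $m=\ell$, then $\Phi\le\varphi_A(0)=r(A_m)$. Otherwise, the price $\lambda_{m+1}$ gives
$$\Phi\le r(A_{m+1})+\lambda_{m+1}\bigl(c-w(A_{m+1})\bigr)\le r(A_m)+h+d.$$
In both cases
$$\Phi-h-d\le r(A_m)\le\Phi. \tag{1}$$
Taking $d=0$ proves (i).

For (ii), take $d=\sqrt{h\Phi/2}$. If $m=0$, the list uses no capacity and (1) suffices. Otherwise, number its actions $1,2,\dots$, and put $T_j=W_1+\dots+W_j$ and $\nu_j=ET_j$.

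All pieces used have slope at least $\lambda_m$, so $Z_j(\lambda_m)=\lambda_mW_j$. Lemma 2.1 gives $EW_j^2\le2hw_j/\lambda_m$, and hence $\operatorname{Var}T_j\le2h\nu_j/\lambda_m$. The inequality $(x-\Delta)^+\le x^2/(4\Delta)$, with $\Delta=d/\lambda_m\le c-\nu_j$, yields $E(T_j-c)^+\le h\nu_j/(2d)$. Thus, for every $j$,
$$\sum_{u\le j}w_u\Pr(T_{u-1}\le c)\ \ge\ E\min\{T_j,c\}\ \ge\ \Bigl(1-\frac h{2d}\Bigr)\sum_{u\le j}w_u .$$
The ratios $r_u/w_u$ are non-increasing, and the actions of weight zero are always executed. Summation by parts therefore gives
$$\sum_ur_u\Pr(T_{u-1}\le c)\ge\Bigl(1-\frac h{2d}\Bigr)r(A_m).$$
The expected profit is at least $\sum_ur_u\Pr(T_u\le c)$. This is smaller than the preceding sum by at most $h$, because the events $\{T_{u-1}\le c<T_u\}$ are disjoint. By (1), the expected profit is at least $\Phi-2h-d-h\Phi/(2d)$, as claimed. □

### 2.2 The Base Policy

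The associated *deterministic problem* is
$$D^h(B,c)=\max\{r(A):\ A\text{ is a set of $h$-small actions compatible with }B,\ w(A)\le c\}.$$
For $0<\rho\le1$, an algorithm for this problem is *$\rho$-accurate* if it returns a feasible set of value at least $\rho D^h(B,c)-h$. Every $\rho$-approximation algorithm is $\rho$-accurate.

Let $\psi_B^h(\lambda)$ be the maximum of $r(A)-\lambda w(A)$ over the same sets $A$, without the constraint $w(A)\le c$. Put
$$\Psi^h(B,c)=\min_{\lambda\ge0}\{\lambda c+\psi^h_B(\lambda)\}\ \ge\ D^h(B,c).$$
The next lemma is the Lagrangian exchange argument of Ravi and Goemans [19].

**Lemma 2.3** *If $\mathcal I$ is a matroid, a feasible set of value at least $\Psi^h(B,c)-h$ can be found in polynomial time. In particular, there is a polynomial time $1$-accurate algorithm.*

*Proof* The compatible sets of $h$-small actions form a matroid, in which actions of the same item are parallel. Let $\lambda^*$ attain $\Psi^h(B,c)$. The right derivative at $\lambda^*$ shows that some maximizer of $r-\lambda^*w$ has weight at most $c$. If $\lambda^*=0$, return it. Otherwise, the left derivative gives a maximizer of weight at least $c$.

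By matroid exchange, these two sets are joined by a sequence of $O(N)$ maximizers, each obtained from the previous one by adding, deleting or swapping one element. Choose consecutive or equal sets $A,A'$ in the sequence with $w(A)\le c\le w(A')$. Then $r(A')\ge\Psi^h(B,c)$ and $r(A)\ge r(A')-h$.

The breakpoints of $\psi^h_B$ are among the $O(N^2)$ prices at which two of the values $r_a-\lambda w_a$ coincide or one of them vanishes. Hence all these sets can be found with the matroid greedy algorithm and exchanges. □

**The Base Policy** Fix a $\rho$-accurate algorithm. In state $(B,c)$, run it for each $h$ among the values $r_a$, and form the greedy lists of all the sets returned. Execute the list with the largest expected profit. Denote this profit by $G(B,c)$.

With the algorithm of Lemma 2.3, this policy has worst-case performance ratio $0$. For two deterministic items with profits $2,b$ and weights $1,b$, where $b>2$, it earns only $2$.

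**Lemma 2.4** *Let $0<h\le2z^*$ and $0\le c\le b$. Then $\Phi(A,c)\le12z^*$ for every compatible set $A$ of $h$-small actions. Moreover,*
$$D^h(B,c)\le12z^*,\qquad G(B,c)\ge\rho D^h(B,c)-10\sqrt{hz^*}.$$

*Proof* No list earns more than $z^*$, so Lemma 2.2(ii) gives $\Phi-2\sqrt{z^*\Phi}\le5z^*$. Hence $\Phi\le12z^*$, which also bounds $D^h(B,c)$.

If no action is $h$-small, the last claim is trivial. Otherwise, apply Lemma 2.2(ii) to the set returned for the largest value $r_a\le h$. This gives $G(B,c)\ge\rho D^h(B,c)-3h-\sqrt{24hz^*}$, which implies the claim. □

## 3 Rollout Algorithms for the Stochastic Packing Problem

A *$k$-step plan* takes at most $k$ actions adaptively and then applies the base policy. The value $J_k$ of the best such plan satisfies $J_0=G$ and
$$J_k(B,c)=\max\Bigl\{G(B,c),\ \max_{a=(i,t)}E\bigl[\mathbf 1_{W_a\le c}\bigl(p_i\mathbf 1_{X_i\le t}+J_{k-1}(B\cup\{i\},c-W_a)\bigr)\bigr]\Bigr\},$$
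where $a$ ranges over the available actions. We use the fortified form of rollout [1], which retains the best plan found so far.

**Algorithm $R_k$**

1. Set $B:=\emptyset$ and $c:=b$, and let the current plan be empty.
2. Compute a best $k$-step plan from $(B,c)$. Adopt it if its expected profit is at least that of the current plan.
3. If the current plan is empty, stop. Otherwise, execute its first action, and stop if the knapsack overflows.
4. Update $(B,c)$, replace the plan by its continuation, and go to 2.

Let $z^{R_k}$ be the expected profit of this algorithm. Step 2 never lowers the conditional expected profit, so
$$z^{R_k}\ge J_k(\emptyset,b)\ge G(\emptyset,b). \tag{2}$$

**Lemma 3.1** *For rational data and $\varepsilon>0$, algorithm $R_k$ can be run with approximate list values so that it earns at least $J_k(\emptyset,b)-\varepsilon z^*$. This takes $N^{O(k)}$ calls to the deterministic algorithm and to an independence oracle. The remaining time is $N^{O(k)}$ times a polynomial in $1/\varepsilon$ and the input length.*

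*Proof* Each iteration examines $N^{O(k)}$ states, so it remains to evaluate lists. A list with actions $(i_j,t_j)$ and partial weights $T_j$ has expected profit
$$\sum_j\ \sum_{x\le\min\{t_j,c\}}p_{i_j}\Pr(X_{i_j}=x)\Pr(T_{j-1}\le c-x).$$
Compute the laws of the $T_j$ by successive convolutions, replacing each law by $m$ equally likely quantiles. Each replacement changes the distribution function by at most $1/m$, and convolution does not increase this error. The atoms are sums of at most $n$ input numbers.

Every list, and hence every plan, is thus evaluated within $\eta=n^2z^*/m$. Each of the at most $n+1$ executions of Step 2 loses at most $2\eta$. Take $m=\lceil4n^3/\varepsilon\rceil$. □

## 4 Minimum Performance Ratios

Throughout this section the base policy uses a $\rho$-accurate algorithm, and $\alpha=G(\emptyset,b)/z^*$ is its performance ratio on the given instance. The letter $C$ and the $O$-notation denote absolute constants. The theorems are stated for $k\ge2$. By enlarging $C$, we may assume $k\ge34$ in their proofs.

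### 4.1 A Minimum Performance Ratio for Every Independence System

Fix an optimal deterministic policy $\pi$ whose cutoffs never exceed the residual capacity. We define a *hybrid run* of $\pi$, which is used only in the analysis. It has a threshold in $(0,2z^*]$, given as a non-decreasing function of the number of actions executed so far. When $\pi$ requests an action $a$, there are two cases.

- If $r_a$ exceeds the threshold, $a$ is *executed*, and its outcome is reported to $\pi$.
- Otherwise, $a$ is *simulated*. Its outcome is drawn from an independent copy of the weight and reported to $\pi$, and the real item is left untouched.

The run ends when $\pi$ stops or $k$ actions have been executed. Up to that time, the outcomes seen by $\pi$ have their usual law.

Let $(B,c)$ be the final real state, $H$ the final threshold, $L$ the set of simulated actions and $T$ their total simulated weight. The actions of $L$ are $H$-small, $L$ is compatible with $B$, and $T\le c$.

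**Lemma 4.1** *If $\delta\ge0$ and $z^*\Pr(|B|=k)+E[r(L)-D^H(B,c)]\le\delta z^*$, then*
$$J_k(\emptyset,b)\ge(\rho-\delta)z^*-10E\sqrt{Hz^*}.$$

*Proof* Let $v$ be the expected profit of the executed actions. If the run is cut short, $\pi$ has at most $z^*$ left to earn in expectation. Thus $z^*\le v+Er(L)+z^*\Pr(|B|=k)$, and so $v+ED^H(B,c)\ge(1-\delta)z^*$.

For fixed values of the independent copies, the executed actions followed by the base policy form a $k$-step plan. Hence $J_k(\emptyset,b)\ge v+EG(B,c)$. Now apply Lemma 2.4. □

To compare $r(L)$ with $D^H(B,c)$, define
$$M(\lambda)=\sum_{a\in L}\bigl(r_a-\varphi_a(\lambda)-Z_a(\lambda)\bigr),\qquad V=\sum_{a\in L}r_a^2,$$
where the charges are computed from the simulated weights. By Lemma 2.1, simultaneously for all $\lambda\ge0$,
$$r(L)\le\lambda T+\varphi_L(\lambda)+M(\lambda). \tag{3}$$
For a fixed price, $M(\lambda)$ has mean zero. The relevant price depends on the whole run, however, so a uniform bound is needed.

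**Lemma 4.2** *For fixed $\theta>0$ and $0\le\lambda\le\lambda'$,*
$$E\exp\Bigl(\theta\bigl(M(\lambda')-M(\lambda)\bigr)-\theta^2\sum_{a\in L}r_a\bigl(\varphi_a(\lambda)-\varphi_a(\lambda')\bigr)\Bigr)\le1. \tag{4}$$
*Consequently, for every fixed finite set $\Lambda$ of prices,*
$$E\max_{\lambda\in\Lambda}M(\lambda)\le2\sqrt{EV\,\ln|\Lambda|}. \tag{5}$$

*Proof* For $Z$ as in Lemma 2.1,
$$Ee^{-\theta Z}\le1-\theta EZ+\tfrac12\theta^2EZ^2\le\exp(-\theta EZ+\theta^2r_aEZ).$$
Each simulated action is chosen before its weight is drawn. The exponential in (4) is therefore the final value of a supermartingale that starts at $1$ and has at most $n$ steps.

Apply (4) to the pairs $(0,\lambda)$, noting that $M(0)=0$ and $\varphi_a(0)-\varphi_a(\lambda)\le r_a$. Summing over $\Lambda$ and using Jensen's inequality gives $E\max_\Lambda M\le\theta EV+\theta^{-1}\ln|\Lambda|$. Optimizing over $\theta$ proves (5). □

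We shall twice use the following *doubling schedule*. Phase $l=0,1,\dots$ has threshold $h_l=34\cdot2^lz^*/k$, and it ends after $\lceil16z^*/h_l\rceil$ executed actions.

Once $h_l\ge z^*$, no further action is executed, so $H\le2z^*$. Also $|B|\le\sum_{l:h_l<z^*}17z^*/h_l<k$, so the run is never cut short. From the start of any phase, the values $r_a$ of the remaining actions have expected sum at most $z^*$. By Markov's inequality, the phase is completed with conditional probability at most $1/16$. If $K$ is the last phase entered, then $\Pr(K\ge l)\le16^{-l}$. Therefore
$$EK\le1,\qquad EH=O(z^*/k),\qquad EV\le\sum_l16^{-l}h_lz^*=O\bigl((z^*)^2/k\bigr). \tag{6}$$

**Theorem 4.1** *For every independence system,*
$$\frac{z^{R_k}}{z^*}\ge\max\Bigl\{\alpha,\ \rho-C\sqrt{\frac{\ln(2N)}{k}}\Bigr\}.$$
*If $b$ and all weights are integers, $\ln(2N)$ may be replaced by $\ln(k\ln(b+2))$.*

*Proof* Use the doubling schedule. By Lemma 2.2(i), $\Phi(L,c)\le D^H(B,c)+H$. The minimum defining $\Phi(L,c)$ is attained in the fixed set $\Lambda$ consisting of $0$ and the slopes of all the functions $f_a$. This set has at most $N^2+1$ elements. By (3),
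$$r(L)-D^H(B,c)\le H+\max_\Lambda M.$$
The first claim follows from (5), (6), Lemma 4.1 and (2).

For integer data, either $c=0$ or $1\le c\le b$. In the first case, a price above all slopes is a minimizer. In the second, Lemma 2.4 shows that a minimizer satisfies $\lambda\le\lambda c\le12z^*$. Round it up to the grid $(1+1/k)^jz^*/(kb)$, $j\ge0$. This increases $\lambda c+\varphi_L(\lambda)$ by at most $13z^*/k$. Hence $O(k\ln(kb))$ prices suffice, and the same argument applies. □

### 4.2 Specific Minimum Performance Ratios

Exchange properties remove the dependence on the size of the instance. A system is *$q$-extendible*, for an integer $q\ge1$, if the following holds [20]. Whenever $S\subseteq S'\in\mathcal I$ and $S\cup\{i\}\in\mathcal I$, the set $S'\cup\{i\}$ can be made independent by deleting at most $q$ elements of $S'\setminus S$. Matchings are 2-extendible, and an intersection of $q$ matroids is $q$-extendible.

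**Theorem 4.2** *If $\mathcal I$ is $q$-extendible, then*
$$\frac{z^{R_k}}{z^*}\ge\max\Bigl\{\alpha,\ \rho-\frac{Cq}{\ln k}\Bigr\}.$$

*Proof* Let $\nu(h)$ be the expected number of actions of $\pi$ with $r_a>h$. The numbers $h=2^{-l}z^*$ that are smaller than a given $r_a$ sum to at most $2r_a$. Hence $\sum_hh\nu(h)\le2z^*$, where the sum is over these dyadic values. Among those in $[k^{-1/2}z^*,k^{-1/4}z^*]$, choose one with $h\nu(h)=O(z^*/\ln k)$.

Use this $h$ as a constant threshold. Then
$$hE|B|=O(z^*/\ln k),\qquad\Pr(|B|=k)\le\frac{z^*}{hk}\le k^{-1/2},\qquad EV\le hz^*.$$

Let $d(x)=D^h(\emptyset,x)$. This is a fixed non-decreasing function on $[0,b]$, bounded by $12z^*$. Take a solution attaining $d(c)$ and add the items of $B$ one at a time. Each of them displaces at most $q$ actions, so
$$d(T)\le d(c)\le D^h(B,c)+qh|B|. \tag{7}$$

Group the finitely many possible values of $T$ according to $\lfloor kd(T)/z^*\rfloor$. Let $T'$ be the largest value in the group of $T$. Lemma 2.2(i) gives
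$$\Phi(L,T')\le d(T')+h\le d(T)+z^*/k+h.$$
If $T'=0$, a price above all slopes attains $\Phi(L,T')$. If $T'>0$, a minimizer satisfies $\lambda T'\le12z^*$, and rounding it up to a multiple of $z^*/(kT')$ costs at most $z^*/k$. There are $O(k)$ groups. We thus obtain a fixed set $\Lambda$ of $O(k^2)$ prices such that, in every run,
$$\min_{\lambda\in\Lambda}\{\lambda T+\varphi_L(\lambda)\}\le d(T)+2z^*/k+h.$$
Combining this with (3), (5) and (7),
$$E[r(L)-D^h(B,c)]\le qhE|B|+2z^*/k+h+O\bigl(\sqrt{hz^*\ln k}\bigr)=O(qz^*/\ln k).$$
Lemma 4.1 and (2) complete the proof. □

For matroids, a chaining argument over the prices gives the optimal order.

**Theorem 4.3** *If $\mathcal I$ is a matroid, then*
$$\frac{z^{R_k}}{z^*}\ge\max\Bigl\{\alpha,\ \rho-\frac{C}{\sqrt k}\Bigr\}.$$

*Proof* Use the doubling schedule. Write $\psi_B=\psi^H_B$ and $\psi=\psi^H_\emptyset$. The function $\psi$ is continuous and non-increasing, and it depends on the run only through $K$.

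*Step 1: Comparison with $\psi$.* Let $S(\lambda,y)$ be the set of items having an $H$-small action with $r_a-\lambda w_a>y$. By the optimality of the matroid greedy algorithm,
$$\psi_B(\lambda)=\int_0^H\bigl(\operatorname{rank}(B\cup S(\lambda,y))-|B|\bigr)\,dy.$$
The same formula with $B=\emptyset$ gives $\psi$. Submodularity and monotonicity of the rank imply, for $\lambda\le\lambda'$,
$$\psi_B(\lambda)-\psi_B(\lambda')\le\psi(\lambda)-\psi(\lambda'),\qquad\psi(\lambda)\le\psi_B(\lambda)+|B|H. \tag{8}$$
Moreover $\varphi_L\le\psi_B$, since $L$ is compatible with $B$.

Let $\lambda^*$ attain $\Psi^H(B,c)$, and put $\sigma=\psi_B(\lambda^*)-\varphi_L(\lambda^*)\ge0$. By (3) and Lemma 2.3,
$$r(L)-D^H(B,c)\le H+M(\lambda^*)-\sigma. \tag{9}$$
By (8) and Lemmas 2.3 and 2.4,
$$\psi(\lambda^*)\le12z^*+H+kH\le48\cdot2^Kz^*.$$

*Step 2: A chain of prices.* Put $\lambda_{-1}=0$ and, for $s\ge0$,
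$$j_s=\lceil2^s\psi(\lambda^*)/z^*\rceil,\qquad\lambda_s=\min\{\lambda\ge0:\psi(\lambda)\le j_s2^{-s}z^*\}.$$
Then $\lambda_{-1}\le\lambda_0\le\lambda_1\le\dots\le\lambda^*$ and $\psi(\lambda_s)-\psi(\lambda^*)\le2^{-s}z^*$. From $\varphi_L\le\psi_B$ and (8),
$$e_s:=\varphi_L(\lambda_s)-\varphi_L(\lambda^*)\le\sigma+2^{-s}z^*\qquad(s\ge0). \tag{10}$$
For $s\ge1$ we have $j_{s-1}=\lceil j_s/2\rceil$. Hence each pair $(\lambda_{s-1},\lambda_s)$ is determined by the triple $(K,s,j_s)$, and $0\le j_s\le48\cdot2^{K+s}$.

Let $\theta_s=(3/2)^s\sqrt k/z^*$. For each possible triple $(l,s,j)$, let $Q_{l,s,j}$ be the exponential in (4) for the corresponding fixed pair of prices and for $\theta=\theta_s$. Put
$$\xi=\ln\Bigl(1+\sum_{l,s,j}4^{-l-s}Q_{l,s,j}\Bigr)\ge0.$$
The sum has expectation at most $49\sum_{l,s}2^{-l-s}=196$, so $E\xi\le6$. In every run and for every $s\ge0$,
$$M(\lambda_s)-M(\lambda_{s-1})\le\theta_s\sum_{a\in L}r_a\bigl(\varphi_a(\lambda_{s-1})-\varphi_a(\lambda_s)\bigr)+\frac{\xi+2K+2s}{\theta_s}. \tag{11}$$
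The sum in (11) is at most $V$ for $s=0$, and at most $H(e_{s-1}-e_s)$ for $s\ge1$.

*Step 3: Summation.* Let $m$ be the largest $s\ge1$ with $\theta_sH\le1$, or $m=0$ if there is none. Define $\beta_0=0$, $\beta_s=\theta_sH$ for $1\le s\le m$, and $\beta_{m+1}=1$. This sequence is non-decreasing and satisfies $\beta_s\le\theta_sH$. By (10),
$$\sum_{s=1}^m\beta_s(e_{s-1}-e_s)+e_m=\sum_{s=0}^m(\beta_{s+1}-\beta_s)e_s\le\sigma+\sum_{s\ge0}\theta_{s+1}H2^{-s}z^*=\sigma+6H\sqrt k.$$
The charges are non-decreasing in the price, so $M(\lambda^*)-M(\lambda_m)\le e_m$. Adding (11) for $s=0,\dots,m$, we obtain
$$M(\lambda^*)-\sigma\le\theta_0V+6H\sqrt k+\sum_{s\ge0}\frac{\xi+2K+2s}{\theta_s}.$$
By (6), the right-hand side has expectation $O(z^*/\sqrt k)$. The theorem follows from (9), (6), Lemma 4.1 and (2). □

All three proofs bound $J_k(\emptyset,b)$, so they can be combined with Lemma 3.1.

**Corollary 4.1** *Fix $\varepsilon>0$, and let the data be rational. The following performance ratios are attained in deterministic polynomial time, without enlarging the capacity.*

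*(i) $1-\varepsilon$ for a matroid given by an oracle, with depth $O(\varepsilon^{-2})$.*

*(ii) $\rho-\varepsilon$ for any class of $q$-extendible systems, with $q$ fixed, that has an independence oracle and a polynomial time $\rho$-accurate algorithm.*

*(iii) $1-\varepsilon$ for an intersection of two matroids given by oracles.*

*Proof* Part (i) follows from Lemma 2.3 and Theorem 4.3, and part (ii) from Theorem 4.2.

For (iii), contract $B$ in both matroids and replace each item by its $h$-small actions, taken as parallel elements. The deterministic problem then asks for a most profitable common independent set of two matroids under one budget constraint. This problem has a polynomial time approximation scheme [14]. Apply (ii) with $q=2$, $\rho=1-\varepsilon/2$ and accuracy $\varepsilon/2$. □

## 5 Worst-Case Performance Ratios

Call a base policy *list-based* if, in each state, it selects a list by an arbitrary rule and executes it. The upper bounds below hold for every list-based policy, including the one that selects an optimal list.

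Each instance contains a *trap*: an item that always fits initially, prevents any further profit, and is worth more than every $k$-step plan that does not begin with it. Algorithm $R_k$ takes the trap at its first iteration, so the bounds apply to the complete algorithm.

### 5.1 The Rollout Algorithm for Matroids

**Theorem 5.1** *With a $1$-accurate deterministic algorithm, the worst-case performance ratio $W(R_k)$ over matroid constraints satisfies*
$$1-\frac C{\sqrt k}\le W(R_k)\le1-\frac1{60\sqrt k}.$$
*The upper bound holds for every list-based base policy, even without a side constraint.*

*Proof* The lower bound is Theorem 4.3. For the upper bound, let $b=10k$ and take the following items.

| Items | Weight | Profit |
|---|---|---|
| $2k$ small items | $1$ or $2$, equally likely | $4$ |
| One large item for each integer $w\in[6k,8k]$ | $w$ | $w$ |
| The trap | $b$ | $\tau$ |

Let $Y$ be the total weight of the small items. Inserting all of them and then the large item of weight $b-Y$ earns $8k+b-Y$. Hence $z^*\ge15k$.

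Consider a $k$-step plan that does not begin with the trap. It can never collect the trap, and it can collect a large item only if that is the first large item it tries. Let $w$ be the weight of the first large item in its adaptive steps or its list, with $w=6k$ if there is none. The value $w$ is determined by the adaptive steps.

If this item is collected, at least $(Y+w-b)^+/2$ small items are not. The profit is then at most
$$8k+w-2(Y+w-b)^+=8k+b-Y-|Y+w-b|.$$
The same bound holds if no large item is collected, because $b-Y\ge6k$ and $|Y+w-b|\le2k$.

Condition on the adaptive steps and on the weights of the items tried in them. Then $Y+w-b$ is a constant plus $S/2$, where $S$ is a sum of $m\ge k$ independent random signs. By symmetry and Hölder's inequality, its conditional mean absolute value is at least
$$\frac{E|S|}2\ge\frac{(ES^2)^{3/2}}{2(ES^4)^{1/2}}\ge\sqrt{k/12}.$$
The plan therefore earns at most $15k-\sqrt{k/12}$. Choose a rational $\tau$ with $15k-\sqrt{k/12}<\tau\le15k-\sqrt k/4$. Then $z^{R_k}=\tau$, which proves the bound. □

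### 5.2 The Rollout Algorithm for General Independence Systems

For a fixed accuracy, Theorem 4.1 uses depth $O(\log N)$, or $O(\log\log b)$ for integer data. Both orders are necessary.

**Theorem 5.2** *For every $k$ there is an instance with integer weights, $N\le3\cdot2^{4k}$ and $\log_2\log_2b=4k$, on which $z^{R_k}/z^*\le19/20$ for every list-based base policy.*

*Proof* Let $m=4k$ and $b=2^{2^m}$. Take a complete binary tree of depth $m$, and number its internal nodes $0,1,\dots,2^m-2$ from left to right (in-order). Internal node $v$ is an item of profit $1$ whose weight is $0$ or $2^v$, equally likely.

For a leaf $x$, let $u_x$ be the number of left turns on the path to $x$. Let $T_x$ be the sum of $2^v$ over the nodes $v$ where this path turns right. The leaf is an item of weight $b-T_x$ and profit $m+u_x/2$. By the numbering, $2^v>T_x$ at every node $v$ where the path turns left.

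The independent sets are the subsets of root-to-leaf paths, together with a singleton trap of weight $b$ and profit $8.55k$.

Consider the policy that starts at the root, never cancels, and moves left after a zero weight and right otherwise. It collects all $m$ internal items on its path, and the leaf fits exactly. Since $Eu_x=m/2$, we have $z^*\ge2m+m/4=9k$.

Now consider a $k$-step plan that does not begin with the trap, and condition on its adaptive steps. At most one leaf is tried or listed. If there is none, the profit is at most $m$. Otherwise, let $x$ be this leaf, and let $Y$ count the nodes of weight zero at which its path turns left. If $x$ is collected, no other left-turn node is collected. Whether or not $x$ is collected, the profit is at most
$$(m+u_x/2)+(m-u_x)+Y.$$
At most $k$ weights have been observed, so the conditional mean of $Y$ is at most $(u_x+k)/2$. The plan earns at most $2m+k/2=8.5k$. Hence $z^{R_k}=8.55k\le\frac{19}{20}z^*$. □

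### 5.3 The Rollout Algorithm Without Cancellation

Finally, suppose that the only cutoff allowed for an item is the largest point of its support. This is the model of [8].

**Theorem 5.3** *Without cancellation, the worst-case performance ratio of $R_k$ is at most $4/5$ for every $k$ and every list-based base policy, even without a side constraint.*

*Proof* Fix $k$ and let $m\to\infty$. Take $b=3m^2+1$ and the following items.

| Items | Weight | Profit |
|---|---|---|
| $m^2$ small items | $2m^2$ with probability $1/m$, otherwise $1$ | $1$ |
| One risky item | $1$ with probability $1/m$, otherwise $b+1$ | $2m^2$ |
| The trap | $b$ | $12m/5$ |

Call a small item heavy if its weight is $2m^2$. One heavy item fits, and a second one overflows. Inserting small items until the first heavy one, and then the risky item, earns $(3-o(1))m$.

Consider a fixed sequence that does not begin with the trap. It can never collect the trap. An unlimited supply of small items earns $2m-1$ before overflow, and $m-1$ once one heavy item has occurred. Thus the sequence earns less than $2m$ if it never reaches the risky item.

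Otherwise, suppose that it tries $j$ small items and then the risky one. Let $P_0$ and $P_1$ be the probabilities of zero and one heavy items among these $j$. The items after the risky one contribute at most $2$ in expectation. The total is at most
$$(2m-1)(1-P_0)-(m-1)P_1+2m(P_0+P_1)+2\le2m+mP_1+2.$$
Here $P_1=(j/m)(1-1/m)^{j-1}\le1/e+o(1)$, uniformly in $j$.

A $k$-step plan follows a fixed sequence unless a heavy item occurs among its adaptive steps. This has probability at most $k/m$, and at most $4m$ remains to be earned in expectation afterwards. Every plan that does not begin with the trap therefore earns at most $(2+1/e+o(1))m$, which is less than $12m/5$ for large $m$. Hence $z^{R_k}=12m/5$, and the ratio is at most $4/5+o(1)$. □

## 6 Conclusions

For packing problems with deterministic profits, independent weights and cancellation, rollout transfers the guarantee of a deterministic algorithm to the adaptive stochastic problem. Under a $q$-extendible side constraint, the depth needed for a given accuracy does not depend on the number of items or on their distributions. For matroids it is of order exactly $\varepsilon^{-2}$. For general independence systems it is logarithmic in the input size, and without cancellation no fixed depth makes a list-based policy nearly optimal.

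The constants in our bounds are large, so the results describe the dependence on the depth rather than the performance at the small depths used in practice. It remains open whether the order $1/\log k$ is tight for extendible systems, and whether a simple adaptive base policy can improve the order $1/\sqrt k$ for matroids.
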